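\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\zer}{\operatorname{zer}}

\title{\LARGE\bf One best response per iteration: distributed generalized Nash equilibria computation in piecewise smooth monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether kinks in the coupled costs of a monotone game force a fixed step-size algorithm for generalized Nash equilibria (GNE) to have an inner layer. For piecewise smooth costs they do not. We first prove a regularity theorem: if the pseudo-subdifferential is monotone, then each player's subdifferential is Lipschitz continuous in the other players' decisions, with the same constants as on the smooth pieces. The number and size of the kinks play no role. We then prove that the preconditioned proximal point algorithm tolerates errors proportional to the error of a linear prediction of its next iterate, without any correction step. Together these facts give a center-free, single-layer algorithm for affine equality or inequality coupling constraints, in which each player computes one proximal best response per iteration. With anchoring, the iterates converge to a variational GNE and the last-iterate residual has the optimal order $O(1/k)$. A time-invariant version converges linearly in piecewise quadratic monotone games.
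\end{abstract}

\section{Introduction}

Generalized Nash equilibrium (GNE) problems model selfish agents that share limited resources, such as the links of a communication network. Their costs are often nonsmooth. Quotas, tiered tariffs and values of lower-level linear programs all produce kinks, and the size of one player's kink may depend on what the others do.

Yi and Pavel \cite{yp} gave center-free algorithms with fixed step-sizes for games whose {\it pseudo-subdifferential} (PS) is maximally monotone, with no Lipschitz condition. Their algorithms are instances of a {\it preconditioned proximal point algorithm} (PPPA) and have two layers. At each outer iteration the players solve a regularized subgame, and the errors must be summable. For the inner layer, \cite[Remark 4]{yp} suggests iterating best responses, which contract under the smoothness assumptions of \cite{scutari}. Whether they contract in nonsmooth games is not addressed there.

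Later single-layer methods with fixed step-sizes restrict the nonsmoothness. The methods of \cite{belgioioso,franci} need each cost to {\it split} into a smooth coupled term and a nonsmooth term in the player's own decision. Nonsmooth terms common to all players are treated through their joint proximal maps in \cite{briceno,bui}. Proximal best responses are used in \cite{bianchi} for strongly monotone Lipschitz games, and corrected best responses in \cite{correcting} for games with a monotone pseudo-gradient. Communication-efficient gradient methods for saddle problems are given in \cite{luo}. The zero-sum method of \cite{bot} allows the coupling to be nonsmooth in one of the two variables. In \cite{xiao}, Lipschitz dependence of a smoothed gradient on the rivals' decisions is an assumption. Without such structure, the single-layer option is a subgradient scheme with small or diminishing step-sizes, which gives $O(1/\sqrt{k})$ for the gap of averaged iterates \cite{nesterov}.

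This leads to the following question. {\it Can the subgames of \cite{yp} be replaced by a single best response when the costs have kinks and do not split?} We show that they can in every piecewise smooth monotone game whose pieces have bounded mixed derivatives. The reason is that a PS is a special monotone operator, because its values are Cartesian products. Our contributions are as follows.

(i): Any Lipschitz bound on the coupling that holds on each piece separately holds across the kinks (Theorem \ref{thm_reg}). So the best-response map of the subgames contracts under the same kind of condition as in a smooth game. This fails without monotonicity. It also fails if the pieces may omit an arbitrary null set, although for two-player zero-sum games a closed null set is harmless (Theorem \ref{thm_zs}).

(ii): We give an error criterion for PPPA that needs neither summability nor a correction step (Theorem \ref{thm_pppa}). It applies to every maximally monotone operator.

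(iii): We obtain a single-layer GNE algorithm that accesses each cost through one proximal best response per iteration. Its step-sizes do not depend on the kinks or on a player's own curvature. Its residual at iteration $k$ is at most $2/k$ times the initial distance to the solution set (Theorem \ref{thm_main}).

To our knowledge these results are new, but they draw on known ideas. The jumps of a monotone map are normal to its jump set \cite{alberti}, and the directional derivative of a saddle function is separable \cite[Theorem 35.6]{rock}. Both facts are precursors of (i). Extrapolating the query point comes from the reflected gradient method \cite{malitsky}. Anchoring is due to Halpern \cite{halpern}, and our energy function is modeled on the $O(1/k)$ analyses of \cite{lieder,kim,diak,yoon}. The closest algorithm is that of \cite{cai}, which combines reflection and anchoring for the sum of a single-valued Lipschitz operator and an operator with a computable resolvent. No such decomposition is assumed here.

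Section \ref{sec_pre} collects preliminaries, and Section \ref{sec_game} states the game and the assumptions. Section \ref{sec_reg} proves the regularity theorem. Section \ref{sec_alg} presents the algorithm and Section \ref{sec_conv} its convergence analysis. Examples and conclusions are in Sections \ref{sec_app} and \ref{sec_con}.

\section{Notations and preliminaries}\label{sec_pre}

{\it Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb{B}$ is the closed unit ball. For a symmetric matrix $\Phi\succ0$, $\|x\|_\Phi^2=x^T\Phi x$, and $\dist_\Phi$ is the corresponding distance. We write $col(\cdot)$ for stacking, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $N_\Omega$ for its normal cone. The zero set of an operator $\mathfrak{A}$ is $\zer\mathfrak{A}$.

We use three standard facts from \cite{bc}. A monotone $\mathfrak{A}$ is maximally monotone if $r{\rm Id}+\mathfrak{A}$ is onto for some $r>0$ (Minty's theorem). Adding a monotone affine map preserves maximality. A maximally monotone operator has a closed graph and a closed convex zero set.

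A property holds for {\it almost every line parallel to} $\bd\neq0$ if the exceptional lines meet $\bd^\perp$ in a set of $(n-1)$-dimensional measure zero. A subset of $\R^n$ is {\it thin} if it is covered by countably many Lipschitz images of $[0,1]^{n-1}$. For example, a countable union of $C^1$ submanifolds of dimension less than $n$ is thin.

\begin{lem}\label{lem_thin}
For each $\bd\ne0$, almost every line parallel to $\bd$ meets a given thin set in at most countably many points.
\end{lem}

This follows from the area formula \cite[Section 3.3]{eg}, applied to each parametrization composed with the projection onto $\bd^\perp$.

\begin{lem}[Robinson \cite{robinson}]\label{lem_rob}
Suppose that the graph of $\mathfrak{A}$ is a finite union of polyhedra and $\zer\mathfrak{A}\neq\emptyset$. Then there are $\kappa,\epsilon>0$ such that $\dist(x,\zer\mathfrak{A})\le\kappa\|v\|$ whenever $v\in\mathfrak{A}x$ and $\|v\|\le\epsilon$.
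\end{lem}

\section{Game formulation}\label{sec_game}

There are $N\ge2$ players. Player $i$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ and has the cost $f_i(x_i,\bx_{-i})$, defined on $\bar\Omega=\prod_i\Omega_i\subset\R^n$. Let $U$ be the interior of $\bar\Omega$. The players share the constraint
\[
\sum_i A_ix_i=\sum_i b_i\qquad\text{or}\qquad \sum_i A_ix_i\le\sum_i b_i,
\]
where only player $i$ knows $A_i\in\R^{m\times n_i}$ and $b_i\in\R^m$. Put $\mathcal K=\R^m$ in the first case and $\mathcal K=\R^m_+$ in the second.

Let $\partial_if_i(\bx)$ be the subdifferential at $x_i$ of $f_i(\cdot,\bx_{-i})$, extended by $+\infty$ outside $\Omega_i$. It thus accounts for the local constraint. The PS is $\partial F(\bx)=\prod_i\partial_if_i(\bx)$ on $\bar\Omega$, and is empty elsewhere.

\begin{assum}\label{as1}
Each $\Omega_i$ is closed and convex, with nonempty interior. Each $f_i$ is continuous on $\bar\Omega$ and convex in $x_i$. The operator $\partial F$ is monotone.
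\end{assum}

By continuity and convexity, each $\partial_if_i$ has a closed graph, and on $U$ it is nonempty and locally bounded.

Given constants $L_{ij}\ge0$ with $L_{ii}=0$, write
\[
\ell_i(\bd)=\sum_{j}L_{ij}\|d_j\|,\qquad L_i=\max\Big\{\sum_jL_{ij},\sum_jL_{ji}\Big\}.
\]

\begin{assum}\label{as2}
For each $i$, the set $U$ is the union of a thin set $\Sigma_i$ and countably many Borel sets $E_{i,p}$. On each $E_{i,p}$ there is a selection $G_{i,p}(\bx)\in\partial_if_i(\bx)$ with
\[
\|G_{i,p}(\bx)-G_{i,p}(\by)\|\le\ell_i(\bx-\by)\quad\text{for all }\bx,\by\in E_{i,p}\text{ with }x_i=y_i .
\]
\end{assum}

Assumption \ref{as2} never compares points of different pieces. It covers both usual meanings of ``piecewise smooth''.

\begin{lem}\label{lem_pw}
Let $f_i(\bx)=l_i(x_i)+g_i(\bx)$, where both terms are continuous and convex in $x_i$. Each of the following conditions implies Assumption \ref{as2} for player $i$.

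(a): At every point of $U$, $g_i$ agrees with one of finitely many functions $g_{i,p}\in C^2(U)$, and $\|\nabla^2_{ij}g_{i,p}\|\le L_{ij}$ for $j\ne i$.

(b): Outside a relatively closed thin set $\Sigma_i\subset U$, $g_i$ is $C^2$ and $\|\nabla^2_{ij}g_i\|\le L_{ij}$ for $j\neq i$.
\end{lem}

{\bf Proof:} Fix a selection $s_i$ of $\partial l_i$ on the interior of $\Omega_i$. In case (b), write $U\setminus\Sigma_i$ as a countable union of open balls and use $s_i+\nabla_ig_i$ on each.

In case (a), use $s_i+\nabla_ig_{i,p}$ on the relatively closed set $E_{i,p}=\{\bx\in U:\nabla_ig_{i,p}(\bx)\in\partial_ig_i(\bx)\}$. To see that these sets cover $U$, fix $\bx\in U$. The finitely many relatively closed sets $\{z:g_i(z,\bx_{-i})=g_{i,p}(z,\bx_{-i})\}$ cover the interior of $\Omega_i$, so $x_i$ is a limit of interior points of one of them. At those points $\nabla_ig_{i,p}$ is a subgradient, and this passes to the limit. \hfill$\Box$

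Every semialgebraic function is $C^2$ outside a closed thin set. For such costs, (b) asks only that the mixed derivatives be bounded on the smooth part.

\begin{rem}\label{rem_split}
These games need not split. On $[-1,1]^2$ take
\[
f_1=-f_2=(1+x_2)|x_1|-(1+x_1)|x_2|.
\]
The function $f_1$ is convex-concave, so the game is monotone, and (a) holds with $L_{12}=L_{21}=2$. The interval $\partial_1f_1(0,x_2)$ has length $2(1+x_2)$. For a split cost this length could not depend on $x_2$. The same applies to player 2.
\end{rem}

As in \cite{yp}, we seek a {\it variational GNE}, described by the KKT system
\begin{equation}\label{kkt}
0\in\partial_if_i(\bx^*)+A_i^T\lambda^*\ \ \text{for all } i,\qquad \sum_i(A_ix_i^*-b_i)\in N_{\mathcal K}(\lambda^*).
\end{equation}

\begin{assum}\label{as3}
System \eqref{kkt} has a solution.
\end{assum}

\section{Regularity of monotone pseudo-subdifferentials}\label{sec_reg}

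\subsection{Lipschitz continuity across the kinks}

Call $\bx\in U$ a {\it kink of player $i$} if $\partial_if_i(\bx)$ has more than one element. The next lemma says that the other players, moving along a line, almost never push player $i$ onto a kink. It does not use Assumption \ref{as2}.

\begin{lem}\label{lem_kink}
Suppose Assumption \ref{as1} holds, and let $\bd\ne0$ have $d_i=0$. Then almost every line parallel to $\bd$ contains no kink of player $i$.
\end{lem}

{\bf Proof:} Fix a compact set $C\subset U$, rationals $\alpha<\beta$, and a coordinate vector $a$ of player $i$. We also view $a$ as a vector of $\R^n$, so that $a\perp\bd$. Let $S$ be the set of $\bx\in C$ for which the interval $\langle a,\partial_if_i(\bx)\rangle$ contains $\alpha$ and $\beta$. This set is compact, and countably many such sets cover all kinks of player $i$. So it suffices to show that the compact projection of $S$ onto $\bd^\perp$ is null. By Fubini's theorem, it is enough to prove for each $\bx^0$ that
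\[
J=\{s\in\R:\ \bx^0+sa+t\bd\in S\text{ for some }t\}
\]
is null.

Fix a selection $\sigma$ of $\partial F$ on $C$ and put $\eta(\bx)=\langle\sigma(\bx),\bd\rangle$. This function is bounded. Take $\bx=\bx^0+sa+t\bd$ and $\bx'=\bx^0+s'a+t'\bd$ in $S$, with $s\le s'$. Because $\partial F(\bx)$ is a product, we may replace the $i$th block of $\sigma(\bx)$ by a subgradient whose $a$-component is $\beta$, and stay in $\partial F(\bx)$. At $\bx'$ we do the same with $\alpha$. The inner products with $\bd$ are unchanged, since $d_i=0$. Monotonicity now gives
\begin{equation}\label{flat}
(\beta-\alpha)|s'-s|\le(t'-t)\big(\eta(\bx')-\eta(\bx)\big).
\end{equation}
Thus a point of $S$ in this plane is determined by $t$, and on these points $\eta$ is a nondecreasing function of $t$.

Partition the $t$-axis into intervals $I$ of length $\epsilon$. By \eqref{flat}, the values of $s$ that occur with $t\in I$ form a set of diameter at most $\epsilon\,{\rm osc}_I\eta/(\beta-\alpha)$. As $\eta$ is nondecreasing, its oscillations over these intervals sum to at most $2\sup_C|\eta|$. Hence $J$ has measure at most $2\epsilon\sup_C|\eta|/(\beta-\alpha)$. Let $\epsilon\to0$. \hfill$\Box$

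With proximal weights $r_i>0$, the subgames of \cite{yp} have best responses of the form
\[
\mathcal B_i(\bx_{-i})=\arg\min_{z\in\Omega_i}\Big\{f_i(z,\bx_{-i})+\frac{r_i}{2}\|z\|^2-c_i^Tz\Big\},
\]
where $c_i\in\R^{n_i}$ is fixed during the subgame. Put $\mathcal B=col(\mathcal B_1,\dots,\mathcal B_N)$.

\begin{thm}\label{thm_reg}
Suppose Assumptions \ref{as1} and \ref{as2} hold. Then for all $i$, all $\bx,\by\in\bar\Omega$ and all $z\in\Omega_i$:

(i): The function $f_i(\cdot,\bx_{-i})-f_i(\cdot,\by_{-i})$ is $\ell_i(\bx-\by)$-Lipschitz on $\Omega_i$.

(ii): $\partial_if_i(z,\by_{-i})\subset\partial_if_i(z,\bx_{-i})+\ell_i(\bx-\by)\mathbb B$.

(iii): $\|\mathcal B_i(\bx_{-i})-\mathcal B_i(\by_{-i})\|\le\ell_i(\bx-\by)/r_i$.

In particular, $\mathcal B$ is a contraction in the norm $\max_i\|x_i\|$ if $r_i>\sum_jL_{ij}$ for all $i$, and $\partial F$ is maximally monotone.
\end{thm}

{\bf Proof:} (i) Fix $\bd\ne0$ with $d_i=0$. By Lemmas \ref{lem_thin} and \ref{lem_kink}, for almost every $\bx\in U\cap(U-\bd)$ the segment $[\bx,\bx+\bd]$ contains no kink of player $i$ and at most countably many points of $\Sigma_i$. On such a segment $\partial_if_i$ is single-valued and bounded with a closed graph, so it is continuous.

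For a unit vector $a\in\R^{n_i}$, put $\varphi(t)=\langle a,\nabla_if_i(\bx+t\bd)\rangle$. Apart from a countable set, $[0,1]$ is a disjoint union of Borel sets $I_p$ with $\bx+t\bd\in E_{i,p}$ for $t\in I_p$. On each $I_p$, $\varphi$ is $\ell_i(\bd)$-Lipschitz. Since $\varphi$ is continuous, its range contains the interval between $\varphi(0)$ and $\varphi(1)$. Writing ${\rm meas}$ for outer Lebesgue measure, we get
\[
|\varphi(1)-\varphi(0)|\le\sum_p{\rm meas}\,\varphi(I_p)\le\ell_i(\bd)\sum_p{\rm meas}\,I_p=\ell_i(\bd).
\]
Therefore $\|\nabla_if_i(\bx+\bd)-\nabla_if_i(\bx)\|\le\ell_i(\bd)$ for almost every $\bx\in U\cap(U-\bd)$.

This set is the product of the interior of $\Omega_i$ and an open set $U'$. By Fubini's theorem, for almost every $\bx_{-i}\in U'$ the locally Lipschitz function $f_i(\cdot,\bx_{-i}+\bd_{-i})-f_i(\cdot,\bx_{-i})$ has gradient norm at most $\ell_i(\bd)$ almost everywhere. It is then $\ell_i(\bd)$-Lipschitz on the interior of $\Omega_i$, which is convex. Continuity of $f_i$ extends this to every $\bx_{-i}\in U'$. As $\bd$ is arbitrary, (i) holds for interior points, and by continuity on all of $\bar\Omega$.

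(ii) Put $\ell=\ell_i(\bx-\by)$ and let $u\in\partial_if_i(z,\by_{-i})$. By (i), for all $z'\in\Omega_i$,
\[
f_i(z',\bx_{-i})+\ell\|z'-z\|\ge f_i(z,\bx_{-i})+\langle u,z'-z\rangle .
\]
The subdifferential sum rule gives $u\in\partial_if_i(z,\bx_{-i})+\ell\mathbb B$.

(iii) Let $z=\mathcal B_i(\bx_{-i})$ and $z'=\mathcal B_i(\by_{-i})$. The operator $r_i{\rm Id}+\partial_if_i(\cdot,\bx_{-i})$ is $r_i$-strongly monotone. Its value at $z$ contains $c_i$. By (ii), its value at $z'$ contains a point within $\ell$ of $c_i$. Hence $r_i\|z-z'\|\le\ell$.

The contraction property follows. Finally, take all $r_i$ equal to a large $r$. For every $col(c_1,\dots,c_N)$ the map $\mathcal B$ has a fixed point, so $r{\rm Id}+\partial F$ is onto and Minty's theorem applies. \hfill$\Box$

\subsection{The role of the assumptions}

\begin{rem}
Monotonicity cannot be dropped. The game $f_1=|x_1-x_2|$, $f_2=|x_1+x_2|$ on $\R^2$ satisfies Assumption \ref{as2} with $L_{ij}=0$. Yet for $c_i=0$ and any $r_1,r_2$, we have $\mathcal B(\bx)=(x_2,-x_1)$ near the origin, so best responses cycle.

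Nor can ``thin'' be replaced by ``closed and null''. Let $\psi'$ be the Cantor function, extended by $1$ on $[1,\infty)$ and then oddly to $\R$. Take $f_1=f_2=\psi(x_1+x_2)$. The PS is the gradient of a convex function, and the costs are locally affine outside a closed null set. For $c_i=0$, the graph of $\mathcal B_i$ consists of the points $(s+\psi'(s)/r_i,-\psi'(s)/r_i)$. Since $\psi'(s)/s\to\infty$ as $s\to0$, we get $\mathcal B_i'(0)=-1$. The Jacobian of $\mathcal B$ at the origin thus has eigenvalues $\pm1$, and no choice of weights or norm makes $\mathcal B$ a contraction.
\end{rem}

The second obstruction does not occur in two-player zero-sum games.

\begin{thm}\label{thm_zs}
Suppose Assumption \ref{as1} holds, $N=2$ and $f_1=-f_2=f$. If $f$ is $C^2$ with $\|\nabla^2_{12}f\|\le L$ on an open subset of $U$ of full measure, then the conclusions of Theorem \ref{thm_reg} hold with $L_{12}=L_{21}=L$.
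\end{thm}

{\bf Proof:} The function $f$ is locally Lipschitz on $U$, because its partial subgradients are locally bounded. Let $g$ be a mollification of $f$, which is again convex-concave. Let $s$ be a coordinate of $x_1$ and $t$ a coordinate of $x_2$. Then $g_{ss}g_{tt}\le0$, and the classical divergence form of the Hessian determinant gives
\[
g_{st}^2\le g_{st}^2-g_{ss}g_{tt}=\tfrac12(g_t^2)_{ss}+\tfrac12(g_s^2)_{tt}-(g_sg_t)_{st}.
\]
Multiply by a nonnegative test function and integrate by parts twice. This bounds $g_{st}$ in $L^2_{loc}(U)$, uniformly in the mollification radius. So the distribution $\nabla^2_{12}f$ is an $L^2_{loc}$ function. It equals the classical derivative on the given open set, so its norm is at most $L$ almost everywhere. Hence $\|\nabla^2_{12}g\|\le L$. Integrating this bound and letting the radius tend to zero gives (i) of Theorem \ref{thm_reg}. The other conclusions were derived from (i) and Assumption \ref{as1} alone. \hfill$\Box$

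\section{Distributed GNE computation algorithm}\label{sec_alg}

\subsection{Communication graph and algorithm variables}

We use the variables of \cite{yp}. The players communicate over a connected undirected graph with $M$ arbitrarily oriented edges. Its incidence matrix $V\in\R^{N\times M}$ has $V_{il}=-1$ and $V_{jl}=1$ when edge $l$ is $i\to j$. Player $i$ keeps a local multiplier $\lambda_i\in\R^m$, and a flow $z_l\in\R^m$ for each outgoing edge. Its step-sizes $r_i,h_i,w_l>0$ are fixed.

The one new variable is a {\it prediction} $y_i$ of player $i$'s next decision. It is shown to the players whose costs depend on $x_i$.

\subsection{Best response to predicted decisions}

We consider two schedules of weights:
\[
\text{(A)}\quad\beta_k=\frac1{k+1},\quad\gamma_k=\frac{k-1}{k+1};\qquad\qquad
\text{(B)}\quad\beta_k=0,\quad\gamma_k=1 .
\]
For any variable $u$, write $\check u_k=u_k+\beta_k(u_0-u_k)$. Schedule (A) is anchored at the starting point, and schedule (B) is time-invariant.

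\begin{alg}\label{alg1}
Choose $x_{i,0}=x_{i,-1}\in\Omega_i$, $\lambda_{i,0}\in\mathcal K$ and $z_{l,0}\in\R^m$. For $k\ge0$, player $i$ performs the following steps.

{\bf Step 1--prediction}:
\[
y_{i,k}=P_{\Omega_i}[x_{i,k}+\gamma_k(x_{i,k}-x_{i,k-1})].
\]

{\bf Step 2a--update of $x_{i,k}$}:
\[
x_{i,k+1}=\arg\min_{x_i\in\Omega_i}\Big\{f_i(x_i,\by_{-i,k})+\frac{r_i}2\|x_i-\check x_{i,k}\|^2+\check\lambda_{i,k}^TA_ix_i\Big\}.
\]

{\bf Step 2b--update of $z_{l,k}$}, for each outgoing edge $l=(i\to j)$:
\[
z_{l,k+1}=\check z_{l,k}-w_l(\check\lambda_{j,k}-\check\lambda_{i,k}).
\]

{\bf Step 3--update of $\lambda_{i,k}$}:
\[
\lambda_{i,k+1}=P_{\mathcal K}\Big[\check\lambda_{i,k}+h_i\Big(A_i(2x_{i,k+1}-\check x_{i,k})+\sum_lV_{il}(2z_{l,k+1}-\check z_{l,k})-b_i\Big)\Big].
\]
\end{alg}

Step 2a is a strongly convex problem that player $i$ solves alone. Under schedule (B), the method is Algorithm 2 of \cite{yp} without relaxation, with the subgame replaced by this one best response.

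For the compact form, let $\varpi=col(\bx,\bZ,\bar\lambda)$ stack the decisions, flows and multipliers. Put $\Lambda=diag\{A_i\}$, $\bar V=V\otimes I_m$, $\bar b=col(b_i)$, $R=diag\{r_iI_{n_i}\}$, $W=diag\{w_lI_m\}$ and $H=diag\{h_iI_m\}$. The operator and the preconditioner, both from \cite{yp}, are
\[
\M\varpi=\begin{pmatrix}\partial F(\bx)+\Lambda^T\bar\lambda\\ \bar V^T\bar\lambda\\ \bar b-\Lambda\bx-\bar V\bZ+N_{\mathcal K^N}(\bar\lambda)\end{pmatrix},\qquad
\Phi=\begin{pmatrix}R&0&-\Lambda^T\\0&W^{-1}&-\bar V^T\\-\Lambda&-\bar V&H^{-1}\end{pmatrix}.
\]
The description of the zeros in the next lemma is that of \cite[Theorems 1 and 2]{yp}.

\begin{lem}\label{lem_zero}
Under Assumptions \ref{as1}--\ref{as3}, $\M$ is maximally monotone and has a zero. Every zero has $\bar\lambda^*=\mathbf 1_N\otimes\lambda^*$, where $(\bx^*,\lambda^*)$ solves \eqref{kkt}.
\end{lem}

{\bf Proof:} $\M$ is the sum of an affine map with skew-symmetric linear part and $\partial F\times0\times N_{\mathcal K^N}$. The latter is maximally monotone by Theorem \ref{thm_reg}. At a zero, $\bar V^T\bar\lambda^*=0$ makes the multipliers equal, and summing the last row over the players gives \eqref{kkt}.

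Conversely, let $(\bx^*,\lambda^*)$ solve \eqref{kkt} and put $\nu=\sum_i(A_ix_i^*-b_i)$. The vectors $\nu/N-(A_ix_i^*-b_i)$ sum to zero, so they are the blocks of $\bar V\bZ^*$ for some $\bZ^*$. Then $col(\bx^*,\bZ^*,\mathbf 1_N\otimes\lambda^*)$ is a zero. \hfill$\Box$

We measure progress by
\[
\res(\varpi)=\inf\{\|u\|_{\Phi^{-1}}:u\in\M\varpi\}.
\]
Up to constants, this residual bounds the players' stationarity errors, the disagreement of the multipliers, and the violation of the coupling constraint.

\section{Convergence analysis}\label{sec_conv}

We first state a result on inexact PPPA for a general operator. We then use Theorem \ref{thm_reg} to show that Algorithm \ref{alg1} is an instance of it.

\subsection{PPPA with prediction errors}

Let $\varpi_{-1}=\varpi_0$, and consider any sequences that satisfy, for $k\ge0$,
\begin{equation}\label{pppa}
\begin{aligned}
&\Phi(\check\varpi_k-\varpi_{k+1}+e_{k+1})\in\M\varpi_{k+1},\qquad \|e_{k+1}\|_\Phi\le q\|p_{k+1}\|_\Phi,\\
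&\text{where}\quad p_{k+1}=\varpi_{k+1}-\varpi_k-\gamma_k(\varpi_k-\varpi_{k-1}).
\end{aligned}
\end{equation}

\begin{thm}\label{thm_pppa}
Let $\M$ be any maximally monotone operator on a Euclidean space with $\zer\M\neq\emptyset$. Let $\Phi\succ0$, and let \eqref{pppa} hold with $0\le q<1/2$.

(i): Under schedule (A), $\varpi_k$ converges to the zero of $\M$ nearest to $\varpi_0$ in $\|\cdot\|_\Phi$, and
\begin{equation}\label{rate}
\res(\varpi_k)\le\frac{2\dist_\Phi(\varpi_0,\zer\M)}{k},\qquad k\ge1 .
\end{equation}

(ii): Under schedule (B), $\res(\varpi_k)\to0$. If the graph of $\M$ is a finite union of polyhedra, then $\varpi_k$ converges R-linearly to a zero of $\M$.
\end{thm}

The proof is in the Appendix.

\begin{rem}
Errors proportional to the step $\|\varpi_{k+1}-\varpi_k\|$ can make the proximal point method diverge. The usual remedy is a correction step that uses an element of $\M\varpi_{k+1}$ \cite{solodov}. In \eqref{pppa} the errors are proportional to a second difference, and neither $e_{k+1}$ nor an element of $\M\varpi_{k+1}$ has to be known. The bound \eqref{rate} does not depend on $q$. It is within a factor $2$ of the best bound attainable for general monotone inclusions with $k$ exact resolvents \cite{kim,park}.
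\end{rem}

\subsection{Convergence of Algorithm \ref{alg1}}

Call the game {\it piecewise quadratic} if $\bar\Omega$ is a finite union of polyhedra $C_p$, on each of which every $f_i$ agrees with a polynomial $g_{i,p}$ of degree at most two. By Lemma \ref{lem_pw}(a), Assumption \ref{as2} is then automatic.

\begin{thm}\label{thm_main}
Suppose Assumptions \ref{as1}--\ref{as3} hold. Let $\deg_i$ be the degree of node $i$, and choose
\begin{equation}\label{steps}
r_i>2L_i+\|A_i\|,\qquad w_l<\frac12,\qquad h_i<\frac1{\|A_i\|+\deg_i}.
\end{equation}

(i): Under schedule (A), the iterates of Algorithm \ref{alg1} converge and satisfy \eqref{rate}. The limit of $\bx_k$ is a variational GNE, and all $\lambda_{i,k}$ converge to one multiplier for it.

(ii): Under schedule (B), $\res(\varpi_k)\to0$. If the game is piecewise quadratic, the iterates converge R-linearly to a limit of the same kind as in (i).
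\end{thm}

{\bf Proof:} For any $\varpi=col(\bx,\bZ,\bar\lambda)$,
\[
2|\bar\lambda^T\Lambda\bx|\le\sum_i\|A_i\|(\|x_i\|^2+\|\lambda_i\|^2),\qquad
2|\bar\lambda^T\bar V\bZ|\le\sum_i\deg_i\|\lambda_i\|^2+2\sum_l\|z_l\|^2 .
\]
So \eqref{steps} makes the form $\varpi^T\Phi\varpi-2\sum_iL_i\|x_i\|^2$ positive definite. Hence $\Phi\succ0$, and there is $q\in(0,1/2)$ with
\begin{equation}\label{qdef}
\sum_iL_i\|x_i\|^2\le q\|\varpi\|_\Phi^2\quad\text{for all }\varpi .
\end{equation}

Steps 2a, 2b and 3 are equivalent to
\begin{align*}
&R(\check\bx_k-\bx_{k+1})-\Lambda^T\check{\bar\lambda}_k\in\prod_i\partial_if_i(x_{i,k+1},\by_{-i,k}),\\
&W^{-1}(\check\bZ_k-\bZ_{k+1})-\bar V^T\check{\bar\lambda}_k=0,\\
&H^{-1}(\check{\bar\lambda}_k-\bar\lambda_{k+1})+\Lambda(2\bx_{k+1}-\check\bx_k)+\bar V(2\bZ_{k+1}-\check\bZ_k)-\bar b\in N_{\mathcal K^N}(\bar\lambda_{k+1}).
\end{align*}
These are the rows of $\Phi(\check\varpi_k-\varpi_{k+1})\in\M\varpi_{k+1}$, except that $\by_{-i,k}$ stands in place of $\bx_{-i,k+1}$. By Theorem \ref{thm_reg}(ii), there is $\varepsilon=col(\varepsilon_i)$ with $\|\varepsilon_i\|\le\ell_i(\bx_{k+1}-\by_k)$ such that the inclusion in \eqref{pppa} holds for $e_{k+1}=\Phi^{-1}col(\varepsilon,0,0)$.

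Let $\pi_j$ be the $x_j$-block of $p_{k+1}$. Since $x_{j,k+1}\in\Omega_j$ and $P_{\Omega_j}$ is nonexpansive, $\|x_{j,k+1}-y_{j,k}\|\le\|\pi_j\|$. For any $\varpi$, the Cauchy--Schwarz inequality and \eqref{qdef} give
\[
\varpi^T\Phi e_{k+1}\le\sum_{i,j}L_{ij}\|x_i\|\|\pi_j\|
\le\Big(\sum_iL_i\|x_i\|^2\Big)^{1/2}\Big(\sum_jL_j\|\pi_j\|^2\Big)^{1/2}
\le q\|\varpi\|_\Phi\|p_{k+1}\|_\Phi .
\]
Taking $\varpi=e_{k+1}$ gives the error bound in \eqref{pppa}. All claims now follow from Theorem \ref{thm_pppa} and Lemma \ref{lem_zero}, once we show that in a piecewise quadratic game the graph of $\M$ is a finite union of polyhedra.

Every segment in $\Omega_i$ that starts at $x_i$ stays initially in one slice $\{z:(z,\bx_{-i})\in C_p\}$ with $\bx\in C_p$. Comparing directional derivatives shows that $u_i\in\partial_if_i(\bx)$ if and only if $u_i-\nabla_ig_{i,p}(\bx)$ is normal at $x_i$ to each such slice. These normal cones are polyhedral and depend only on which inequalities of $C_p$ are active. Partition $\bar\Omega$ by the signs of all the affine functions that define the sets $C_p$. Over each of the finitely many parts, the graph of $\partial F$ is described by finitely many strict or nonstrict linear inequalities. The graph is closed, so it is the union of the closures of these pieces, which are polyhedra. The graph of $N_{\mathcal K^N}$ is also a finite union of polyhedra, and hence so is that of $\M$. \hfill$\Box$

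\begin{rem}
The proof uses Assumption \ref{as2} only through Theorem \ref{thm_reg}, so it also covers the games of Theorem \ref{thm_zs}.

The order $1/k$ is optimal. In an unconstrained biaffine zero-sum game a proximal best response carries the same information as a gradient. For these games no deterministic gradient-based method has a dimension-free residual bound of smaller order \cite{yoon}.

For schedule (B), the factor $2$ in \eqref{steps} cannot be lowered below $\sqrt3$. Take $f_1=-f_2=Lx_1x_2$ on $\R^2$, with $A_i=0$, $b_i=0$ and $r_i=L/\theta$. The recursion for $x_1+{\rm i}x_2$ has the characteristic roots $\frac12(1+2{\rm i}\theta\pm\sqrt{1-4\theta^2})$. One of them has modulus at least $1$ when $\theta\ge1/\sqrt3$.
\end{rem}

\section{Application examples}\label{sec_app}

\subsection{Rate control with an overage fee}

User $i$ sends data at rate $x_i\in[0,B_i]$ along a path with link incidence vector $A_i$. The link capacities require $A\bx\le C$, where $A=[A_1,\dots,A_N]$. Traffic above a quota $\tau_i\in(0,B_i)$ is charged in proportion to the load on the path:
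\[
f_i(\bx)=-\chi_i\log(1+x_i)+[\Gamma\bx]_i\max\{0,x_i-\tau_i\},\qquad\Gamma=\kappa A^TA,
\]
with $\chi_i,\kappa>0$. The kink at $\tau_i$ has size $[\Gamma\bx]_i$, so the cost of a user who shares a link does not split. Lemma \ref{lem_pw}(a) holds with $L_{ij}=\Gamma_{ij}$ for $j\ne i$. Theorem \ref{thm_main} therefore applies whenever the game is monotone and \eqref{kkt} is solvable.

Lemma \ref{lem_kink} also rules some models out. Suppose that all users share one link and $f_i=-u_i(x_i)+x_i\,d(\sum_jx_j)$, with continuous concave utilities $u_i$ and a convex nondecreasing delay $d$. If $d$ has a corner at a load attained in $U$, then a set of lines of positive measure in the direction of $x_2$ meets the kinks of player 1. Such a game is not monotone for any choice of utilities.

\subsection{Demand and pricing game}

Player 1 chooses demands $x_1$, and player 2 chooses unit prices $x_2$. The demands are served at least cost,
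\[
\phi(x_1,x_2)=\min\{x_2^Ty:\ Dy=x_1,\ y\ge0\},
\]
where $D$ has full row rank. Let $\Omega_1\subset\{Dy:y\ge0\}$ and $\Omega_2\subset\{x_2\ge0\}$ be polytopes with nonempty interior. Let $f_1=l_1(x_1)+\phi$ and $f_2=l_2(x_2)-\phi$, with $l_1,l_2$ convex and piecewise quadratic.

The function $\phi$ is convex-concave, so the game is monotone. In general it has kinks in both variables and is not strongly monotone. On the polyhedron where a basis $B$ is optimal, $\phi=x_{2,B}^TD_B^{-1}x_1$. The game is thus piecewise quadratic, with $L_{12}=L_{21}=\max_B\|D_B^{-1}\|$. Under any affine coupling constraint for which \eqref{kkt} is solvable, Algorithm \ref{alg1} with schedule (B) converges linearly.

\section{Conclusions}\label{sec_con}

We showed that in a piecewise smooth monotone game, the kinks add nothing to the Lipschitz constants of the coupling between players. Combined with a prediction-based error criterion for PPPA, this lets one best response replace each subgame of \cite{yp}, with fixed step-sizes and a residual bound of optimal order.

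Some cases remain open. For schedule (B), we proved convergence of the whole sequence only in piecewise quadratic games. Games with unbounded mixed derivatives, such as $f_1=f_2=|x_1+x_2|^{3/2}$, are not covered. We also assumed exact local best responses and synchronous updates.

\section*{Appendix}

{\bf Proof of Theorem \ref{thm_pppa}}: All norms, distances and inner products below are those of $\Phi$. In this inner product $\Phi^{-1}\M$ is monotone. Put
\[
\delta_k=\varpi_k-\varpi_{k-1},\qquad v_k=\check\varpi_{k-1}-\varpi_k+e_k\in\Phi^{-1}\M\varpi_k .
\]
Then $\res(\varpi_k)\le\|v_k\|$. For $k\ge1$ and $\varpi^*\in\zer\M$, monotonicity gives
\begin{equation}\label{mono}
\langle v_{k+1}-v_k,\delta_{k+1}\rangle\ge0,\qquad\langle v_k,\varpi_k-\varpi^*\rangle\ge0 .
\end{equation}
Write $\rho_k=\|\varpi_k-\varpi^*\|$.

\medskip
{\it Part (i), the rate.} Translate so that $\varpi_0=0$, and let $\varpi^*$ be the zero of least norm. For $k\ge1$,
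\begin{equation}\label{vk}
kv_k=(k-1)\varpi_{k-1}-k\varpi_k+ke_k=ke_k-(k-1)\delta_k-\varpi_k .
\end{equation}
Put $s_k=kp_k$. Then $s_1=\varpi_1$, $s_{k+1}=(k+1)\delta_{k+1}-(k-1)\delta_k$, and $k\|e_k\|\le q\|s_k\|$. From \eqref{vk},
\[
k(k+1)(v_{k+1}-v_k)=\varpi_k+(k^2-1)\delta_k-k(k+1)\delta_{k+1}+k(k+1)(e_{k+1}-e_k).
\]
Take the inner product with $2\delta_{k+1}$, and use the identities
\begin{align*}
2\langle\varpi_k,\delta_{k+1}\rangle&=\|\varpi_{k+1}\|^2-\|\varpi_k\|^2-\|\delta_{k+1}\|^2,\\
2(k^2-1)\langle\delta_k,\delta_{k+1}\rangle&=(k+1)^2\|\delta_{k+1}\|^2+(k-1)^2\|\delta_k\|^2-\|s_{k+1}\|^2,\\
k(k+1)\langle e_k,\delta_{k+1}\rangle&=k(k-1)\langle e_k,\delta_k\rangle+k\langle e_k,s_{k+1}\rangle .
\end{align*}
With
\[
Q_k=(k-1)^2\|\delta_k\|^2-2k(k-1)\langle e_k,\delta_k\rangle-\|\varpi_k\|^2,
\]
the first inequality in \eqref{mono} becomes
\[
Q_{k+1}\le Q_k-\|s_{k+1}\|^2-2k\langle e_k,s_{k+1}\rangle\le Q_k+q\|s_k\|^2-(1-q)\|s_{k+1}\|^2 .
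\]
Since $Q_1=-\|s_1\|^2$, summation gives
\[
Q_k\le-q\|s_k\|^2-(1-2q)\sum_{j=1}^k\|s_j\|^2 .
\]
On the other hand, \eqref{vk} and the second inequality in \eqref{mono} give
\[
Q_k=\|kv_k+\varpi_k\|^2-\|\varpi_k\|^2-k^2\|e_k\|^2\ge\|kv_k+\varpi^*\|^2-\|\varpi^*\|^2-q^2\|s_k\|^2 .
\]
As $q^2\le q$, we conclude that
\begin{equation}\label{key}
\|kv_k+\varpi^*\|^2+(1-2q)\sum_{j=1}^k\|s_j\|^2\le\|\varpi^*\|^2 .
\end{equation}
In particular $k\|v_k\|\le2\|\varpi^*\|$, which proves \eqref{rate}.

\medskip
{\it Part (i), the iterates.} By \eqref{key}, $s_k\to0$, and so $ke_k\to0$. Rewrite \eqref{vk} as
\[
(k+1)v_{k+1}=k(\varpi_k-\varpi^*)-(k+1)(\varpi_{k+1}-\varpi^*)+(k+1)e_{k+1}-\varpi^* .
\]
The inner product with $\varpi_{k+1}-\varpi^*$ is nonnegative, so for $k\ge0$,
\begin{equation}\label{halp}
(k+1)\rho_{k+1}^2\le k\rho_k\rho_{k+1}+\xi_k,\qquad\xi_k=\langle(k+1)e_{k+1}-\varpi^*,\varpi_{k+1}-\varpi^*\rangle .
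\end{equation}
We have $\xi_k\le c_0\rho_{k+1}$ for a constant $c_0\ge0$. Thus $(k+1)\rho_{k+1}\le k\rho_k+c_0$, and $\{\varpi_k\}$ is bounded. Its cluster points are zeros of $\M$, because $v_k\to0$ and the graph is closed. Since $\varpi^*$ is the projection of the origin onto $\zer\M$, every zero $\varpi$ satisfies $\langle-\varpi^*,\varpi-\varpi^*\rangle\le0$. Therefore $\limsup_k\xi_k\le0$.

Using $2\rho_k\rho_{k+1}\le\rho_k^2+\rho_{k+1}^2$ in \eqref{halp}, we obtain
\[
(k+1)(k+2)\rho_{k+1}^2\le k(k+1)\rho_k^2+2(k+1)\xi_k .
\]
Hence $\rho_k^2\le\frac{2}{k(k+1)}\sum_{j=0}^{k-1}(j+1)\xi_j$, and $\rho_k\to0$.

\medskip
{\it Part (ii).} Now $v_k=e_k-\delta_k$ and $p_{k+1}=\delta_{k+1}-\delta_k$. The first inequality in \eqref{mono} reads
\[
\|\delta_{k+1}\|^2-2\langle e_{k+1},\delta_{k+1}\rangle\le\|\delta_k\|^2-2\langle e_k,\delta_k\rangle-\|p_{k+1}\|^2-2\langle e_k,p_{k+1}\rangle .
\]
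Put
\[
E_k=\|\delta_k\|^2-2\langle e_k,\delta_k\rangle+q\|p_k\|^2=\|v_k\|^2-\|e_k\|^2+q\|p_k\|^2 .
\]
Since $2|\langle e_k,p_{k+1}\rangle|\le q\|p_k\|^2+q\|p_{k+1}\|^2$, we get for $k\ge1$
\begin{equation}\label{energy}
E_{k+1}+(1-2q)\|p_{k+1}\|^2\le E_k,\qquad\|v_k\|^2\le E_k\le\|v_k\|^2+\|p_k\|^2 .
\end{equation}
So $E_k$ decreases to a limit $E_\infty\ge0$.

Let $\varpi^*$ be any zero. From $\varpi_{j+1}+v_{j+1}=\varpi_j+e_{j+1}$ and \eqref{mono},
\[
\rho_{j+1}^2+\|v_{j+1}\|^2\le(\rho_j+\|e_{j+1}\|)^2 .
\]
Fix $k,K\ge1$, and let all sums run over $k<j\le k+K$. Induction on $K$, with the triangle inequality in $\R^2$, gives
\[
\Big(\rho_{k+K}^2+\sum\|v_j\|^2\Big)^{1/2}\le\rho_k+\sum\|e_j\| .
\]
Thus $\sum\|v_j\|^2\le2\rho_k^2+2Kq^2\sum\|p_j\|^2$. Put $c=2/(1-2q)$. By \eqref{energy} and $2Kq^2+1\le2K$,
\[
KE_{k+K}\le\sum E_j\le2\rho_k^2+2K\sum\|p_j\|^2\le2\rho_k^2+cK(E_k-E_{k+K}).
\]
Choosing $\varpi^*$ nearest to $\varpi_k$ yields
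\begin{equation}\label{window}
(1+c)E_{k+K}\le cE_k+\frac2K\dist(\varpi_k,\zer\M)^2 .
\end{equation}
Let $K\to\infty$ and then $k\to\infty$. This gives $(1+c)E_\infty\le cE_\infty$. Hence $E_\infty=0$ and $\res(\varpi_k)\to0$.

If the graph of $\M$ is a finite union of polyhedra, Lemma \ref{lem_rob} gives a $\kappa$ with $\dist(\varpi_k,\zer\M)^2\le\kappa^2E_k$ for all large $k$. Fix $K\ge4\kappa^2$. Then \eqref{window} gives $E_{k+K}\le\frac{c+1/2}{c+1}E_k$ for all large $k$, so $E_k$ decays geometrically. By \eqref{energy}, so do $\|v_k\|$ and $\|p_k\|$, and therefore also $\|\delta_k\|\le\|v_k\|+q\|p_k\|$. Hence $\varpi_k$ converges R-linearly, and its limit is a zero because the graph of $\M$ is closed. \hfill$\Box$

\end{document}
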